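# Posterior normality and the number of factors in dynamic spatial quantile models with interactive effects

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the asymmetric Laplace posterior in the dynamic spatial panel quantile model of Ando, Bai, Li and Song. We assume independent errors, strong factors, identified coefficients and $\log N\asymp\log T$, and we use normal priors with stability restrictions and a soft bound on the quantiles. Let $m$ and $n$ be the smaller and the larger panel dimension. If $n\le c\,m\log m$, the posterior selects the true number of factors, and the spillover coefficients of any fixed number of units satisfy a Bernstein–von Mises theorem in total variation. No smoothing of the loss is needed. If $n\ge C\,m\log m$ and the working likelihood understates the sampling variance, the posterior instead selects the largest number of factors allowed. With an estimated scale and i.i.d. errors, this understatement occurs for every positive log-concave error density other than the asymmetric Laplace. A smaller prior inclusion probability restores consistent selection.

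## 1 Introduction

Spatial panel quantile models measure how strongly each firm, market or region responds to its neighbours in different parts of the outcome distribution. Ando, Bai, Li and Song (2025), henceforth ABLS, combine unit-specific spillovers, quantile dynamics and latent factors in one such model, and they propose a Bayesian procedure that also selects the number of factors. They prove average convergence rates for the frequentist estimator and a consistency result for the posterior.

Two questions remain. The first is whether the posterior supports inference on the spillover coefficient of a given unit, about which average consistency says nothing. The second is whether it finds the number of factors. ABLS raise this at the end of their Section 4, where they argue only that models with too few factors are eliminated. They also report that their simulations do not recover the correct number.

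Frequentist theory for static quantile models with factors is developed by Ando and Bai (2020), Chen et al. (2021), Ando et al. (2023) and Liu (2026). Limit laws for the unsmoothed loss with comparable $N$ and $T$ were recently obtained for additive effects by Arellano et al. (2026), Chiang and Wu (2026) and Chiang et al. (2026). The additive problems are convex. On the Bayesian side, Chernozhukov and Hong (2003) and Yang et al. (2016) treat quantile posteriors in fixed dimension, and Yan et al. (2026) study bias-reducing priors in panels with individual and time effects. Ohn et al. (2023) and Drton et al. (2026) analyse Bayesian selection of the number of factors in Gaussian models. These results do not cover the ABLS posterior.

**Methodological challenges:** The asymmetric Laplace likelihood is usually misspecified. If its scale is $\sigma$ and the errors have density $g(0)$ at their $\tau$-th quantile, the ratio of sampling variance to posterior variance is
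$$\kappa=\frac{\tau(1-\tau)}{\sigma g(0)}.$$
In fixed dimension, $\kappa\ne1$ calls only for a variance correction. Here it can change the selected model. When $\kappa>1$, a superfluous factor acts as a small random effect and gains order $\max(N,T)$ in log marginal likelihood, at a cost of order only $\min(N,T)\log\min(N,T)$. The gain has the same origin as the score test for neglected heterogeneity of Chesher (1984). Grünwald and van Ommen (2017) and Cai et al. (2021) describe other forms of Bayesian over-fitting under misspecification.

**Theoretical challenges:** The loss is neither smooth nor convex in the parameters, and the network links all units. Moreover, fitting noise can reduce the loss by order $N+T$, which is as large as the entire signal about one unit. We therefore do not expand the loss around its minimiser. We integrate by parts under the posterior and use the fact that a single observation changes the posterior only slightly.

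The paper has three main results, each under the prior of Section 3 and the assumptions of Section 4. First, when $\kappa>1$, the posterior number of factors moves from the truth to the maximum as $\max(N,T)/\min(N,T)$ passes the order $\log\min(N,T)$. In particular it is inconsistent for $T=N^{1+a}$, $a>0$, which lies inside the regime $N/T\to0$ used by ABLS. Second, below this threshold and for any $\kappa$, we prove a Bernstein–von Mises theorem for unit-specific coefficients with the number of factors unknown. Third, we construct valid confidence intervals when each unit's error density at the quantile is constant over time.

Sections 2 and 3 describe the model and the posterior. Section 4 states the theorems, Section 5 treats an estimated scale, and Section 6 concludes. The proofs follow in the Supplementary Materials.

**Notations:** Put $m=\min(N,T)$ and $n=\max(N,T)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_p$ is the induced matrix norm, and $|\cdot|_p$ is the entrywise $\ell^p$ norm. An $N\times T$ array is also regarded as a vector indexed by cells $e=(i,t)$. Positive constants $c,C$ do not depend on $N,T$ and may change between lines. We write $a\lesssim b$ for $a\le Cb$.

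## 2 Dynamic spatial quantile models with interactive effects

Fix $\tau\in(0,1)$. The $\tau$-th quantile $Q_{it}$ of $y_{it}$ satisfies $Q_{i0}=0$ and
$$
Q_{it}=\rho_i\sum_jw_{ij}Q_{jt}+\gamma_iQ_{i,t-1}+\delta_i\sum_jw_{ij}Q_{j,t-1}+x_{it}'b_i+M_{it},\qquad M=\Gamma G'+\Lambda F'. \tag{1}
$$
The weights $W=[w_{ij}]$ are known. The known $T\times d_0$ matrix $G$ holds the regressors common to all units, such as the constant, and $\Gamma$ holds their unit-specific coefficients. The loadings $\Lambda$ and factors $F$ have $r$ columns.

Write $\theta_i=(\rho_i,\gamma_i,\delta_i)'$, $\phi_i=(\theta_i',b_i')'\in\mathbb R^d$ and $\vartheta=(\phi,\Gamma,\Lambda,F)$. Let $\mathcal A_\theta Q$ be the array formed by the first three terms of (1), and let $X(b)$ be the fourth. With $P_\theta=(I-\mathcal A_\theta)^{-1}$, we have $Q(\vartheta)=P_\theta\{X(b)+M\}$.

For a coefficient difference $v=(v_\theta,v_b)$, put $Z_Q(v)=\mathcal A_{v_\theta}Q+X(v_b)$. Subtracting two copies of (1) gives
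$$
Q(\vartheta)-Q(\vartheta^*)=P_\theta\{Z_{Q(\vartheta^*)}(\phi-\phi^*)+M-M^*\}. \tag{2}
$$
True values carry the index $0$. We abbreviate $P_0=P_{\theta^0}$ and $Z=Z_{Q^0}$, and define
$$\Delta=Q(\vartheta)-Q^0,\qquad \varepsilon_e=y_e-Q_e^0,\qquad \psi_e=\tau-1\{\varepsilon_e<0\}.$$
Regressors and true parameters are treated as fixed.

## 3 Bayesian estimation

### 3.1 Prior setting

Given $r=k$, the distribution $\pi_k$ has the following independent components, with fixed hyperparameters.

1. Each $\phi_i$ is normal, truncated to a compact convex set $\Phi$.
2. The entries of $\Gamma$ are i.i.d. centred normal, and so are those of $\Lambda$.
3. Each factor is a Gaussian AR(1) process with unit innovation variance and a centred normal initial value. Its coefficient is uniform on $[-\bar a,\bar a]$, where $0<\bar a<1$.

### 3.2 Number of factors

Each of $r_{\max}$ candidate factors is switched on independently with probability $\varpi\in(0,1)$. Thus $r$ has binomial probabilities $p_k$. The bound $r_{\max}$ is fixed, and so is $\varpi$ unless stated otherwise. With $q_\tau(u)=u(\tau-1\{u\le0\})$, the posterior is
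$$
\Pi(r=k,d\vartheta\mid Y)\propto p_k\,e^{-L(\vartheta)}\pi_k(d\vartheta),
$$
$$
L(\vartheta)=\frac1\sigma\sum_e\{q_\tau(y_e-Q_e(\vartheta))-q_\tau(\varepsilon_e)\}+\sum_e(|Q_e(\vartheta)|-\bar Q)_+^2. \tag{3}
$$
Subtracting $q_\tau(\varepsilon_e)$ does not affect the posterior. The last sum is part of the prior and discounts quantiles outside a fixed, arbitrarily large range $[-\bar Q,\bar Q]$. The scale $\sigma>0$ is fixed until Section 5. The marginal likelihoods are $\mathcal Z_k=\int e^{-L}d\pi_k$.

**Remark 1.** The prior differs from that of ABLS in the restrictions $\Phi$, $\bar a$ and $\bar Q$, which take the place of their compactness assumptions, and in omitting the triangular normalisation of the loadings. Loadings and factors are unbounded. We use the summed loss, as in their December 2026 revision. We study the posterior itself, and not the randomised approximation used by their sampler.

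## 4 Asymptotic results

### 4.1 Assumptions

Throughout, $m\to\infty$ and $\log n=O(\log m)$.

**Assumption A: Factors and loadings.** We have $1\le r_0<r_{\max}$. The entries of $G,F_0,\Gamma_0,\Lambda_0$ are bounded, $(G,F_0)'(G,F_0)=TI$, and $\Lambda_0'\Lambda_0\ge cNI$.

**Assumption B: Coefficients and regressors.** Each $\phi_i^0$ is at distance at least $c$ from the complement of $\Phi$. The $x_{it}$ are bounded, and $|Q^0|_\infty\le\bar Q-1$.

**Assumption C: Idiosyncratic errors.** The $\varepsilon_e$ are independent, with $P(\varepsilon_e\le0)=\tau$. Uniformly in $e$, their densities $g_e$ are bounded, are bounded away from zero on each compact set, and satisfy $|g_e(u)-g_e(0)|\le C|u|$.

**Assumption D: Weights and stability.** We have $w_{ii}=0$ and $\|W\|_1+\|W\|_\infty\le C$. For some $\varrho<1$, all $\phi\in\Phi^N$ and all $l\ge0$, the matrix
$$\{(I-\rho W)^{-1}(\gamma+\delta W)\}^l(I-\rho W)^{-1}$$
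exists and has norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ at most $C\varrho^l$. Here $\rho,\gamma,\delta$ are diagonal matrices.

**Assumption E: Identification.** Let $A^\perp$ be the projector onto the orthogonal complement of the columns of $A$.

(E1) For every $v$, $\|\Lambda_0^\perp Z(v)(G,F_0)^\perp\|^2\ge cT\|v\|^2$.

(E2) For every $v\in\Phi^N-\phi^0$ and every $M$ of rank at most $d_0+r_0+r_{\max}$,
$$\|Z(v)+M\|^2\ge cT\|v\|^2-Cn.$$

**Remark 2.** Assumption D holds, for example, if $\|W\|_1,\|W\|_\infty\le1$ and $\sup_\Phi(|\rho|+|\delta|)+\sup_\Phi|\gamma|<1$. It implies that $P_\theta$ and $P_\theta^{-1}$ are uniformly bounded on every $\ell^p$. The term $Cn$ in (E2) cannot be dropped: if $v$ involves one unit, then $Z(v)$ has rank one and an extra factor absorbs it.

**Proposition 1.** *Suppose that Assumptions A, B and D hold, $\|b_i^0\|\ge c$ and $\sum_jw_{ij}^2\ge c$. If the $x_{it}$ are drawn i.i.d. from a bounded, centred law with nonsingular covariance, then Assumption E holds with probability tending to one.*

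### 4.2 The number of factors

Let $\bar g$ be the supremum of $g_e(0)$ over all cells and sample sizes, and put $\kappa=\tau(1-\tau)/(\sigma\bar g)$.

**Theorem 1.** *Under Assumptions A–E, there are constants $c_1,C_1>0$ such that the following statements hold.*

*(a) For $r_0\le k\le r_{\max}$,*
$$\log\mathcal Z_k=-\tfrac12\{N(d+d_0)+r_0(N+T)+(k-r_0)m\}\log m+O_p(n).$$

*(b) If $n\le c_1m\log m$, then $\Pi(r=r_0\mid Y)\to_p1$.*

*(c) If $\kappa>1$ and $n\ge C_1m\log m$, then $\Pi(r=r_{\max}\mid Y)\to_p1$.*

*(d) If instead $\varpi=e^{-a_n}$, where $a_n/n\to\infty$ and $a_n/(NT)\to0$, then $\Pi(r=r_0\mid Y)\to_p1$ with no further condition on $n/m$ or $\kappa$.*

**Remark 3.** By (a), a superfluous factor is charged for $m$ parameters although it has $N+T$. This count parallels the fixed-dimensional learning coefficients of Aoyagi and Watanabe (2005). Part (d) supplies the missing penalty at the order used by Bai and Ng (2002).

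### 4.3 Posterior normality

Let $D$ be the Jacobian of $\vartheta\mapsto Q(\vartheta)$ at the truth. Put $g=\operatorname{diag}(g_e(0))$ and $\mathcal J=D'gD$, with Moore–Penrose inverse $\mathcal J^+$. Let $\mathcal I$ be any nonrandom set consisting of a fixed number of coordinates of $\phi$. Define
$$
V=\sqrt T(\phi-\phi^0)_{\mathcal I},\qquad S=\sqrt T(\mathcal J^+D'\psi)_{\mathcal I},
$$
$$
\Sigma=T(\mathcal J^+)_{\mathcal{II}},\qquad \Omega=\tau(1-\tau)T(\mathcal J^+D'D\mathcal J^+)_{\mathcal{II}}.
$$

**Theorem 2.** *Let Assumptions A–E hold. Suppose either that $n\le c_1m\log m$, or that $\log n/\log m\to1$ and $\varpi$ is as in Theorem 1(d). Then, for some $c>0$,*
$$
\|\Pi(V\in\cdot\mid Y)-N(S,\sigma\Sigma)\|_{TV}+\|E(V\mid Y)-S\|+\|\operatorname{Var}(V\mid Y)-\sigma\Sigma\|=O_p(n^{-c}).
$$
*The eigenvalues of $\Sigma$ and $\Omega$ are bounded away from zero and infinity, and $\Omega^{-1/2}S\to_dN(0,I)$.*

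Thus the posterior mean of $(\rho_i,\gamma_i,\delta_i,b_i)$ is $\sqrt T$-consistent and asymptotically normal, with no asymptotic bias.

To estimate $\Omega$, take one posterior draw $\hat\vartheta$ and set
$$\hat g_i=\frac{\log n}{2T}\,\#\{t:|y_{it}-Q_{it}(\hat\vartheta)|\le1/\log n\}.$$
Compute $\hat\Omega$ from these densities and the Jacobian at $\hat\vartheta$.

**Corollary 1.** *Under the conditions of Theorem 2, suppose that $g_{it}(0)$ does not depend on $t$. Then $\hat\Omega-\Omega\to_p0$. For coordinate $j\in\mathcal I$, the interval centred at the posterior mean with half-width $z_{1-\alpha/2}(\hat\Omega_{jj}/T)^{1/2}$ has coverage tending to $1-\alpha$.*

## 5 Analysis of an estimated scale

ABLS place a prior on $\sigma$, so that the likelihood carries the factor $\sigma^{-NT}$. For a large class of error laws, this drives the posterior into the case $\kappa>1$.

**Corollary 2.** *Let Assumptions A–E hold. Suppose that the errors are i.i.d. with a fixed positive log-concave density $g$, which is not asymmetric Laplace at level $\tau$. Let $\sigma$ have a positive continuous prior density on a compact subinterval of $(0,\infty)$ whose interior contains $\sigma_*=Eq_\tau(\varepsilon)$. Then*
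$$\kappa_*=\frac{\tau(1-\tau)}{\sigma_*g(0)}>1,$$
*and the conclusions of Theorem 1(b) and (c) hold in their respective regimes. In the regime of (b), the posterior of $V$ is within $o_p(1)$ of $N(S,\sigma_*\Sigma)$ in total variation. The equal-tailed $1-\alpha$ credible interval for a coordinate of $\phi$ then has limiting coverage*
$$P\{|N(0,1)|\le z_{1-\alpha/2}/\sqrt{\kappa_*}\}<1-\alpha.$$

For normal errors, $\kappa_*=2\pi\tau(1-\tau)e^{z_\tau^2}$. At the quantile levels of the gasoline application in ABLS, this gives the following values.

| $\tau$ | $\kappa_*$ | Limiting coverage of a 95% credible interval |
|---|---|---|
| 0.50 | 1.57 | 88% |
| 0.05, 0.95 | 4.47 | 65% |
| 0.01, 0.99 | 13.9 | 40% |

## 6 Conclusion

Under our assumptions, the posterior recovers the number of factors in nearly square panels and is asymptotically normal for individual spillovers. With i.i.d. errors, the same index $\kappa>1$ that makes its credible intervals too short also makes it select every available factor in elongated panels. The threshold is located up to a constant. We have not determined that constant, the selection behaviour in elongated panels when $\kappa\le1$ and $\varpi$ is fixed, or the limit law of averages over all units.

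## Supplementary Materials

### S.1 Preliminary bounds

Put $\ell_e(u)=q_\tau(\varepsilon_e-u)-q_\tau(\varepsilon_e)$ and $\bar\ell_e=E\ell_e$. Then $\ell_e$ is 1-Lipschitz and $\bar\ell_e'(u)=P(\varepsilon_e<u)-\tau$. Write $\sigma L=K(\Delta)+H(\Delta)$, where
$$
H(\Delta)=\sum_e(\ell_e-\bar\ell_e)(\Delta_e),\qquad K(\Delta)=\sum_eK_e(\Delta_e),
$$
and $K_e(u)=\bar\ell_e(u)+\sigma(|Q_e^0+u|-\bar Q)_+^2$. The density supplies curvature for $|u|\le2\bar Q$, and the penalty supplies it elsewhere. Hence $K_e(0)=K_e'(0)=0$ and, almost everywhere,
$$
c\le K_e''(u)\le\min\{C,\ g_e(0)+C|u|\}. \tag{4}
$$
By (2) and (E2), every parameter with at most $r_{\max}$ factors satisfies
$$
T\|\phi-\phi^0\|^2+\|M-M_0\|^2\lesssim\|\Delta\|^2+n. \tag{5}
$$
The high-probability events below do not depend on $\sigma$. Constants are uniform for $\sigma$ in a compact subset of $(0,\infty)$, provided in Theorem 1(c) that $\kappa-1$ stays bounded away from zero.

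**Lemma 1.** *With probability at least $1-Ce^{-n}$, all parameters with at most $r_{\max}$ factors satisfy $|H(\Delta)|\le\|\Delta\|^2+Cn$ and*
$$c\|\Delta\|^2-Cn\le L\le C\|\Delta\|^2+Cn.$$

*Proof.* Let $R\ge\sqrt n$. For two parameters with $\|\Delta\|,\|\Delta^*\|\le R$, identity (2) gives
$$\|\Delta-\Delta^*\|\lesssim\sqrt T\|\phi-\phi^*\|+R|\theta-\theta^*|_\infty+\|M-M^*\|.$$
The $N\times T$ matrices of rank at most $k$ and unit Frobenius norm have a $\beta$-net of size $(9/\beta)^{(N+T+1)k}$ (Candès and Plan, 2011, Lemma 3.1). Together with (5), this shows that the attainable $\Delta$ with $\|\Delta\|\le R$ have a $\beta R$-net of size $(C/\beta)^{Cn}$.

By Hoeffding's inequality, $H$ has sub-Gaussian increments in $\|\cdot\|$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives
$$P\Big\{\sup_{\|\Delta\|\le R}|H(\Delta)|>CR(\sqrt n+x)\Big\}\le2e^{-x^2}.$$
Take $R=2^j\sqrt n$ and $x=2^{j/2}\sqrt n$ for $j\ge0$. Outside probability $Ce^{-n}$, we obtain $|H(\Delta)|\le\beta\|\Delta\|^2+C_\beta n$ for every $\beta>0$. Now use (4). ∎

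**Lemma 2.** *Let $\omega$ range over a subset of $[-n^C,n^C]^s$. Let $\xi_e(\omega)$ be a function of $\varepsilon_e$ that is $n^C$-Lipschitz in $\omega$. With probability at least $1-n^{-2s}$, the supremum of $|\sum_e(\xi_e-E\xi_e)|$ is at most*

*(i) $C\sqrt{vs\log n}+1$, if $\sum_e\sup_{\varepsilon_e}\xi_e^2\le v$ for all $\omega$;*

*(ii) $C(\sqrt{vs\log n}+bs\log n)+1$, if $|\xi_e|\le b$ and $\sum_eE\xi_e^2\le v$ for all $\omega$.*

*Proof.* Choose a net with $n^{Cs}$ points whose discretisation error is at most one. Apply Hoeffding's inequality at each point for (i), and Bernstein's inequality for (ii). ∎

### S.2 Proof of Theorem 1

Work on the event of Lemma 1. Given the AR coefficients, the prior precision of each factor is tridiagonal, with eigenvalues in $[c,C]$.

**Lower bound in (a).** Restrict the entries of $\phi$, $\Gamma$ and the first $r_0$ columns of $\Lambda,F$ to lie within $m^{-1/2}$ of the truth. For each additional pair of columns, restrict the entries of the shorter column to $[-m^{-1/2},m^{-1/2}]$ and those of the longer to $[-1,1]$.

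On this box $|\Delta|_\infty\lesssim m^{-1/2}$, so $L\le Cn$. The prior density is at least $e^{-Cn}$. The volume of the box gives the bound.

**Upper bound in (a).** By Lemma 1 and (5), the integrand of $\mathcal Z_k$, including the prior density, is at most
$$\exp\{Cn-c(T\|\phi-\phi^0\|^2+\|M-M_0\|^2+\|\Lambda\|^2+\|F\|^2)\}.$$
Let $G_\perp$ be an orthonormal basis of the complement of the columns of $G$. Then
$$\|M-M_0\|^2=T\|\Gamma-\Gamma_0+\Lambda F'G/T\|^2+\|(\Lambda F'-\Lambda_0F_0')G_\perp\|^2.$$
Integrating over $\phi$, $\Gamma$ and the component of $F$ along $G$ gives $\mathcal Z_k\le e^{Cn}m^{-N(d+d_0)/2}I_k$, where
$$I_k=\int\exp\{-c(\|UB'-M_1\|^2+\|U\|^2+\|B\|^2)\}\,dU\,dB.$$
Here $U$ and $B$ have $k$ columns. The matrix $M_1$ is $\Lambda_0F_0'G_\perp$ or its transpose, chosen to be $m_1\times n_1$ with $m_1\le n_1$. Thus $m_1=m-O(1)$ and $n_1=n-O(1)$, and $M_1$ has exactly $r_0$ nonzero singular values, each at least $c\sqrt{NT}$.

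Gaussian integration over $B$ yields
$$I_k\le C^n\int\det(I+UU')^{-n_1/2}\exp\{-c\operatorname{tr}M_1'(I+UU')^{-1}M_1-c\|U\|^2\}\,dU.$$
Rotate the column space of $M_1$ onto the first $r_0$ coordinates. Let $U_2$ contain the remaining rows of $U$, and let $\Theta$ be the leading $r_0\times r_0$ block of $(I+UU')^{-1}$. The trace is at least $cNT\operatorname{tr}\Theta$. The Schur complement formula gives
$$\det(I+UU')^{-1}=\det\Theta\,\det(I+U_2U_2')^{-1}.$$
Maximising over each eigenvalue of $\Theta$,
$$(\det\Theta)^{n_1/2}e^{-cNT\operatorname{tr}\Theta}\le(C/m)^{r_0n_1/2}.$$

Next, $\det(I+U_2U_2')\ge\prod_{j\le k}(1+\|u_j^\perp\|^2)$, where $u_j^\perp$ is the component of the $j$-th column of $U_2$ orthogonal to the preceding columns. Almost everywhere, this component ranges over a space of dimension $m_2=m-O(1)\le n_1-1$. In polar coordinates,
$$\int_{\mathbb R^{m_2}}(1+\|u\|^2)^{-n_1/2}du\le\frac\pi2\,|\mathbb S^{m_2-1}|\le C^mm^{-m/2}.$$
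Integrate the columns from last to first, using the Gaussian factor for the $O(1)$ remaining coordinates. We obtain $I_k\le e^{Cn}m^{-(r_0n+km)/2}$. Since $r_0n+km=r_0(N+T)+(k-r_0)m$, this proves (a).

**Parts (b) and (d).** If $k<r_0$, then $\|M-M_0\|^2\ge cNT$, so $\mathcal Z_k\le e^{-cNT}$. If $k>r_0$, then
$$\mathcal Z_k/\mathcal Z_{r_0}\le\exp(Cn-\tfrac12m\log m).$$
Also $\mathcal Z_{r_0}\ge e^{-Cn\log m}$ and $n\log m=o(NT)$. Under either (b), with $c_1$ small, or (d), it follows that
$$\Pi(r\ne r_0\mid Y)\le e^{-n}. \tag{6}$$

For $k\ge r_0$, Lemma 1, the lower bound in (a) and the Gaussian prior tails also give
$$
\Pi(\mathcal B_k\mid r=k,Y)\ge1-e^{-n},\qquad \mathcal B_k=\{\|\Delta\|^2+\|\Gamma\|^2+\|\Lambda\|^2+\|F\|^2\le Cn\log n\}. \tag{7}
$$

**Part (c).** Fix $r_0\le k<r_{\max}$ and $\vartheta\in\mathcal B_k$. Adding a factor $(\lambda,f)$ replaces $\Delta$ by $\Delta+U$, where $U=P_\theta(\lambda f')$. Call the new loss $L^+$.

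Suppose that $T\ge N$, and put $\nu=1$. If $N>T$, the same argument applies with $\lambda$ and $f$ interchanged, the arrays transposed, and $\nu$ equal to the prior variance of a loading.

Let $\Psi=P_\theta'\psi$, an $N\times T$ array with bounded entries. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives
$$\|\Psi\|^2\ge\tau(1-\tau)\|P_\theta\|^2-NT^{3/4}$$
outside probability $2e^{-cN\sqrt T}$. A net with $n^{CN}$ points makes this uniform in $\theta$, with error $o(NT)$. Moreover $\|P_\theta\|^2\ge cNT$.

For a small constant $\beta>0$, use the trial distribution
$$\lambda\sim N(0,\beta I/m),\qquad f\mid\lambda\sim N(\nu\Psi'\lambda/\sigma,\ \nu I),$$
with the new AR coefficient uniform on $[-1/n,1/n]$. Write $\tilde E$ for its expectation. On this range of coefficients, replacing the AR prior by white noise changes the expected log density by $O(1)$. The Kullback–Leibler divergence from the prior therefore satisfies
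$$\mathrm{KL}\le\frac{\beta\nu\|\Psi\|^2}{2\sigma^2m}+Cm\log m.$$
Gaussian moment calculations give
$$
\tilde EU=\frac{\beta\nu}{\sigma m}P_\theta\Psi,\qquad \tilde E\|U\|^2\le\frac{\beta\nu}m\|P_\theta\|^2+C\beta^2n. \tag{8}
$$

The coordinates of $\sqrt m\lambda$ and $f$ are centred normal with bounded variance. Outside trial probability $Cne^{-c\log^2n}$, all are at most $\log n$ in absolute value. On this set $|U|_\infty\lesssim m^{-1/2}\log^2n$, and
$$\sum_eU_e^2(|\Delta_e|+|U_e|)\lesssim nm^{-1/2}\log^6n.$$
The variable $\xi_e=\ell_e(\Delta_e+U_e)-\ell_e(\Delta_e)+\psi_eU_e$ is bounded by $|U_e|$ and vanishes unless $|\varepsilon_e|\le|\Delta_e|+|U_e|$. Lemma 2(ii), with $s=O(n)$, gives
$$H(\Delta+U)-H(\Delta)=-\psi'U+o(n)$$
uniformly over $\vartheta\in\mathcal B_k$ and these $(\lambda,f)$. Together with (4), this implies
$$\sigma(L^+-L)\le\nabla K(\Delta)'U+\tfrac12\bar g\|U\|^2-\psi'U+o(n).$$
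The exceptional set contributes $o(1)$ under $\tilde E$, because every term has polynomially bounded second moment. By (8),
$$|\nabla K(\Delta)'\tilde EU|\lesssim n\sqrt{(\log n)/m}=o(n).$$

By Jensen's inequality, the logarithm of the prior expectation of $e^{-(L^+-L)}$ over the new factor is at least
$$
-\tilde E(L^+-L)-\mathrm{KL}\ \ge\ \frac{\beta\nu\bar g\|P_\theta\|^2}{2\sigma m}(\kappa-1)-C\beta^2n-o(n)-Cm\log m.
$$
For small $\beta$ this exceeds $cn-Cm\log m$. Integrating over $\mathcal B_k$ and using (7),
$$\mathcal Z_{k+1}/\mathcal Z_k\ge\tfrac12\exp(cn-Cm\log m).$$
For large $C_1$, every such ratio diverges. Models with $k<r_0$ are negligible as before, which proves (c). ∎

### S.3 Uniform consistency

In S.3 and S.4 we condition on $r=r_0$ and assume $\log n/\log m\to1$. We write $a\preceq b$ for $a\le n^{o(1)}b$, where the $o(1)$ is deterministic and uniform.

**Normalised coordinates.** Put $A=F_0'F/T$, which is invertible almost everywhere, and $A_G=G'F/T$. Define
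$$\tilde F=(F-GA_G)A^{-1},\qquad\tilde\Lambda=\Lambda A',\qquad\tilde\Gamma=\Gamma+\Lambda A_G'.$$
Then $M=\tilde\Gamma G'+\tilde\Lambda\tilde F'$. The vector
$$\eta=(\eta_\phi,\eta_\Gamma,\eta_\Lambda,\eta_F)=(\phi-\phi^0,\ \tilde\Gamma-\Gamma_0,\ \tilde\Lambda-\Lambda_0,\ \tilde F-F_0)$$
lies in the subspace $\mathcal H=\{h:(G,F_0)'h_F=0\}$. The Jacobian of $\vartheta\mapsto(\eta,A,A_G)$ depends only on $A$. We write $\Delta(\eta)=Q(\vartheta^0+\eta)-Q^0$ and define $L(\eta)$ accordingly, also for $\eta\notin\mathcal H$.

Divide $\eta$ into $N+T$ blocks $\eta_a$, one for each unit and one for each period. Give unit coordinates weight $\mu_j=T$ and period coordinates weight $\mu_j=N$, and put $[h]_p^p=\sum_j\mu_j|h_j|^p$. Let $\bar h_{it}$ be the sum of the norms of the blocks of $h$ for unit $i$ and period $t$. Then $|\bar h|_p\asymp[h]_p$.

We have
$$\|M-M_0\|^2=T\|\eta_\Gamma\|^2+T\|\eta_\Lambda\|^2+\|\tilde\Lambda\eta_F'\|^2.$$
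On $\mathcal B_{r_0}$, this and (5) first give $\tilde\Lambda'\tilde\Lambda\ge cNI$. Using $\Lambda=\tilde\Lambda(A')^{-1}$, we then get
$$
[\eta]_2^2\le Cn\log n,\qquad\|A\|+\|A^{-1}\|+\|A_G\|\le C\sqrt{(n/m)\log n}. \tag{9}
$$

The derivative at the truth is
$$Dh=P_0\{Z(h_\phi)+h_\Gamma G'+h_\Lambda F_0'+\Lambda_0h_F'\}.$$
Condition (E1) bounds $\sqrt T\|h_\phi\|$ by $C\|Dh\|$. For $h\in\mathcal H$, the last three terms in braces are mutually orthogonal. Hence
$$
|Dh|_p\lesssim|\bar h|_p\quad(1\le p\le\infty),\qquad\|Dh\|\asymp[h]_2\quad(h\in\mathcal H). \tag{10}
$$
The second relation also holds for any $h$ with at most $n^{2/3}$ nonzero blocks. Indeed, since $G$ and $F_0$ have bounded entries, the component of such an $h$ orthogonal to $\mathcal H$ has norm $O(n^{1/3}T^{-1/2})[h]_2$.

**Lemma 3.** *There are $c_0>0$ and an event $\mathcal G$ of probability at least $1-e^{-\sqrt n}$ on which the following holds. With posterior probability at least $1-e^{-\sqrt n}$, both (9) and $\max_a\|\eta_a\|\le n^{-c_0}$ are satisfied.*

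*Proof.* We use a truncation argument modelled on the higher-integrability lemma of Gehring (1973). For $x\in[n^{-1/4},n^{-1/8}]$, put
$$\eta_a^x=\eta_a\min(1,x/\|\eta_a\|),\qquad\zeta=\eta-\eta^x.$$
Both vectors give admissible coefficients because $\Phi$ is convex. Under (9), $\zeta$ has at most $n^{2/3}$ nonzero blocks and $[\zeta]_2^2\preceq n$.

*Step 1: truncation cannot greatly improve a posterior draw.* Call a parameter moderate if all its entries are at most $n^{1/20}$ in absolute value and $\max_i\|\phi_i-\phi_i^0\|\le n^{-1/8}$.

Fix a set of at most $n^{2/3}$ blocks of $\vartheta$. Condition on the other blocks and on the AR coefficients. If moderate completions exist, let $L_*$ be the minimum of $L$ over them. Around a minimiser there is a cube of side $n^{-C}$ on which $L\le L_*+1$. Its conditional prior mass is at least $\exp(-Cn^{2/3+1/10})$, because the prior precisions are banded and well conditioned. Hence $L>L_*+n^{7/8}$ has conditional posterior probability at most $\exp(-n^{7/8}/2)$. Take a union bound over the at most $(2n+1)^{n^{2/3}}$ sets.

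Under (9), transforming $\eta^x$ back with the original $A,A_G$ gives a moderate parameter that differs from $\vartheta$ only on the support of $\zeta$. Thus, with the posterior probability stated in the lemma, (9) holds and
$$
L(\eta)\le L(\eta^x)+n^{7/8}\quad\text{for all }x\in[n^{-1/4},n^{-1/8}]. \tag{11}
$$

*Step 2: the deterministic gain.* Write $\Delta^x=\Delta(\eta^x)$, so that $|\Delta^x|_\infty\lesssim x$. Put $B=P_0^{-1}D\zeta+\zeta_\Lambda\zeta_F'$. By (2),
$$
\Delta(\zeta)=P_{\theta^0+\zeta_\theta}B,\qquad \Delta-\Delta^x=P_\theta\{B+\mathcal A_{\zeta_\theta}\Delta^x+\zeta_\Lambda(\eta_F^x)'+\eta_\Lambda^x\zeta_F'\}.
$$
The last three terms in braces are entrywise at most $Cx\bar\zeta$, and $\|P_\theta-P_{\theta^0+\zeta_\theta}\|_2\lesssim x$. Also $\|\zeta_\Lambda\zeta_F'\|=o([\zeta]_2)$ and $|\zeta_\Lambda\zeta_F'|_1\lesssim[\zeta]_1$. The sparse version of (10) now gives
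$$
\|\Delta(\zeta)\|\asymp[\zeta]_2,\qquad\|\Delta-\Delta^x-\Delta(\zeta)\|\lesssim x[\zeta]_2,\qquad|\Delta-\Delta^x|_1\lesssim[\zeta]_1.
$$
By (4), it follows that
$$
K(\Delta)-K(\Delta^x)\ge c[\zeta]_2^2-Cx[\zeta]_1. \tag{12}
$$

*Step 3: the noise.* Decompose $H(\Delta)-H(\Delta^x)$ into three terms and apply Lemma 2 to each, uniformly in $(\eta^x,\zeta)$.

- For $H(\Delta)-H(\Delta^x+\Delta(\zeta))$, part (i) applies with $v\preceq n^{3/4}$ and $s=O(n)$. The term is $\preceq n^{7/8}$ in absolute value.
- For $H(\Delta^x+\Delta(\zeta))-H(\Delta^x)-H(\Delta(\zeta))$, note that $\ell_e(a+b)-\ell_e(a)-\ell_e(b)$ is bounded by $\min(|a|,|b|)$ and vanishes unless $|\varepsilon_e|\le|a|+|b|$. Its second moment is at most $C|a|b^2$. Part (ii) applies with $v\preceq n^{7/8}$ and summands bounded by $Cn^{-1/8}$. The term is $\preceq n^{15/16}$.
- For $H(\Delta(\zeta))$, apply part (i) on each possible support, with $v\preceq n$ and $n^{2/3}\le s\lesssim n^{2/3}$, and take a union bound. The term is $\preceq n^{5/6}$.

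Let $\mathcal G$ be the intersection of these events with that of Lemma 1.

*Step 4: a differential inequality.* Let $\mathcal E(x)=\sum_a\mu_a(\|\eta_a\|-x)_+^2$, where $\mu_a$ is the weight of block $a$. Then $\mathcal E(x)\asymp[\zeta]_2^2$ and $-\mathcal E'(x)\asymp[\zeta]_1$. By (11), (12) and Step 3,
$$\mathcal E(x)\le-C_2x\,\mathcal E'(x)+n^{0.95}.$$
Hence $x^{1/C_2}\{\mathcal E(x)-n^{0.95}\}$ is nonincreasing on $[n^{-1/4},n^{-1/8}]$. Therefore
$$m\Big(\max_a\|\eta_a\|-n^{-1/8}\Big)_+^2\le\mathcal E(n^{-1/8})\le n^{0.95}+Cn^{1-1/(8C_2)}\log n.$$
Since $m=n^{1-o(1)}$, the lemma follows. ∎

### S.4 Proof of Theorem 2

Let $\mathcal U$ be the set of $\eta\in\mathcal H$ satisfying the two bounds on $\eta$ in Lemma 3. Choose a nonrandom $n^C$-Lipschitz function $\chi:\mathcal H\to[0,1]$ that equals one on $\mathcal U$ and vanishes outside $2\mathcal U$.

Reweight the posterior by $\chi^2$ and by the indicator of the bound on $(A,A_G)$ in (9). Write $\langle\cdot\rangle$ for expectation under the resulting probability measure, with the AR coefficients included as variables. On its support, $\phi$ is interior to $\Phi^N$ and the penalty in (3) vanishes. On $\mathcal G$, it differs from the posterior by $O(e^{-\sqrt n})$ in total variation. By (6) and $\|V\|\lesssim\sqrt T$, it suffices to prove the theorem for $\langle\cdot\rangle$.

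**Step 1: the least favourable directions.** Let $P_{\mathcal H}$ be the orthogonal projector onto $\mathcal H$. It commutes with $\mu=\operatorname{diag}(\mu_j)$ and is bounded in every norm $[\cdot]_p$. By (10), the operator
$$J=P_{\mathcal H}\mu^{-1}D'gDP_{\mathcal H}$$
is self-adjoint for $[\cdot]_2$, with spectrum in $[c,C_3]$ on $\mathcal H$. It is also bounded for $[\cdot]_1$, by (10) with $p=1$ and the dual of (10) with $p=\infty$.

We use the interpolation device of Meyers (1963). The operator $P_{\mathcal H}-J/C_3$ has norm at most $1-c$ for $[\cdot]_2$ and at most $C$ for $[\cdot]_1$. By the Riesz–Thorin theorem, its norm is bounded away from one for some fixed $p\in(1,2)$. The Neumann series shows that $J^{-1}$ is bounded on $\mathcal H$ for $[\cdot]_p$.

For **every** scalar coordinate $j$ of $\eta$, with basis vector $\iota_j$, define
$$h^j=\sqrt T\,J^{-1}P_{\mathcal H}\mu^{-1}\iota_j,\qquad V_j=\sqrt T\eta_j,\qquad S_j=\psi'Dh^j,\qquad\Sigma_{jl}=\sqrt T\,h^j_l.$$
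For $\eta\in\mathcal H$,
$$
(Dh^j)'gD\eta=V_j,\qquad[h^j]_2\preceq1,\qquad[h^j]_p\preceq n^{1/p-1/2}. \tag{13}
$$

For $j,l\in\mathcal I$, these definitions agree with Section 4.3. Indeed, $\ker D$ consists of the directions that vary $A$ and $A_G$. It is complementary to $\mathcal H$ and has zero $\phi$-component. Hence $\mathcal Jh^j=\sqrt T\iota_j$, and $h^j-\sqrt T\mathcal J^+\iota_j\in\ker D$.

By (10), the eigenvalues of $\Sigma$ and $\Omega=\operatorname{Var}S$ lie in $[c,C]$. Since $|Dh^j|_\infty\lesssim[h^j]_2/\sqrt m\to0$, Lindeberg's theorem gives $\Omega^{-1/2}S\to_dN(0,I)$.

**Step 2: expansion of the score.** Fix $j$, and put $h=h^j$, $u=\partial_h\Delta(\eta)$ and $u^0=Dh$. In this step and the next two, products, absolute values and inequalities of arrays are entrywise.

Let $\mathcal W$ be the operator $\mathcal A_\theta$ with weights $|w_{ij}|$ and all coefficients equal to one. For a small fixed $\beta>0$, on the support of $\langle\cdot\rangle$ we have
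$$|P_\theta|\le\bar P:=\sum_{l\ge0}(\beta|P_0|\mathcal W)^l|P_0|.$$
Let $\mathcal P$ be the sum of $I+\bar P+\mathcal W\bar P$ and its transpose. This matrix is nonrandom, symmetric and entrywise at least $I$, and it has bounded row sums.

Put $\eta^\sharp=\mathcal P\bar\eta$ and $h^\sharp=\mathcal P\bar h$. By (2),
$$|\Delta|+\mathcal W|\Delta|\lesssim\eta^\sharp,\qquad|u|+\mathcal W|u|+|u^0|\lesssim h^\sharp.$$
We also have the exact identities
$$
\Delta-D\eta=P_0(\mathcal A_{\eta_\theta}\Delta+\eta_\Lambda\eta_F'),\qquad u-u^0=P_0(\mathcal A_{h_\theta}\Delta+\mathcal A_{\eta_\theta}u+h_\Lambda\eta_F'+\eta_\Lambda h_F').
$$
Therefore $|\Delta-D\eta|\lesssim\mathcal P((\eta^\sharp)^2)$ and $|u-u^0|\lesssim\mathcal P(h^\sharp\eta^\sharp)$.

Define the nonrandom weights $\omega=\mathcal P^3\bar h$, and put $\mathcal R(\eta)=\sum_e\omega_e\bar\eta_e^2$. Symmetry of $\mathcal P$ and Jensen's inequality give, for any two vectors $\eta,\eta_*$,
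$$
\sum_e\{\mathcal P(h^\sharp\eta^\sharp)\}_e(\eta_*^\sharp)_e\le\sum_eh_e^\sharp\{(\mathcal P^2\bar\eta)_e^2+(\mathcal P^2\bar\eta_*)_e^2\}\lesssim\mathcal R(\eta)+\mathcal R(\eta_*). \tag{14}
$$
Likewise $\sum_eh_e^\sharp\{\mathcal P((\eta^\sharp)^2)\}_e\lesssim\mathcal R(\eta)$.

Almost everywhere,
$$\sigma\partial_hL=\sum_eu_e\bar\ell_e'(\Delta_e)-S_j+\sum_eX_e,$$
where
$$X_e=-(u_e-u_e^0)\psi_e+u_e\big[1\{\varepsilon_e<\Delta_e\}-1\{\varepsilon_e<0\}-\bar\ell_e'(\Delta_e)\big].$$
Since $\bar\ell_e'(x)=g_e(0)x+O(x^2)$, the preceding bounds and (13) show that
$$
\sigma\partial_hL=V_j-S_j+\sum_eX_e+O(\mathcal R). \tag{15}
$$
For fixed $\eta$,
$$
EX_e=0,\qquad E|X_e|\lesssim\{\mathcal P(h^\sharp\eta^\sharp)\}_e,\qquad EX_e^2\lesssim n^{-c_0}\omega_e^2. \tag{16}
$$

**Step 3: removing two observations.** Under the posterior, $\eta$ depends on the errors. We control this dependence by a cavity argument; see Talagrand (2011) and, for posteriors in regression, Sáenz and Sur (2026).

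For $e\ne e'$ and $s,s'\in[0,1]$, let $\langle\cdot\rangle_{s,s'}$ be the measure in which $\ell_e(\Delta_e)$ and $\ell_{e'}(\Delta_{e'})$ are multiplied by $s$ and $s'$. Because $\Delta$ is bounded on the support, the densities of all these measures are within constant factors of one another.

If $s=0$, neither the measure nor $X_{e'}$ depends on $\varepsilon_e$, so $E\langle X_eX_{e'}\rangle_{0,s'}=0$. The same holds when $s'=0$. Consequently
$$E\langle X_eX_{e'}\rangle=\int_0^1\!\!\int_0^1E\,\partial_s\partial_{s'}\langle X_eX_{e'}\rangle_{s,s'}\,ds\,ds'.$$
With all averages taken at $(s,s')$, the mixed derivative equals
$$\sigma^{-2}\big\langle X_eX_{e'}\{(\ell_e-\langle\ell_e\rangle)(\ell_{e'}-\langle\ell_{e'}\rangle)-\operatorname{Cov}(\ell_e,\ell_{e'})\}\big\rangle.$$

Take three independent draws $\eta,\eta_*,\eta_{**}$, and put $z=\eta^\sharp+\eta_*^\sharp+\eta_{**}^\sharp$. Since $|\ell_e(\Delta_e)|\lesssim\eta_e^\sharp$, the derivative is bounded in absolute value by
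$$C\langle|X_e(\eta)||X_{e'}(\eta)|z_ez_{e'}\rangle_{0,0}.$$
This measure does not depend on $\varepsilon_e$ or $\varepsilon_{e'}$. Integrate out these two errors using (16), and then return to $\langle\cdot\rangle$. Summing over pairs and using (14),
$$\sum_{e\ne e'}|E\langle X_eX_{e'}\rangle|\lesssim E\Big\langle\Big(\sum_e\{\mathcal P(h^\sharp\eta^\sharp)\}_ez_e\Big)^2\Big\rangle\lesssim E\langle\mathcal R^2\rangle.$$
Removing one observation in the same way gives $E\langle X_e^2\rangle\lesssim n^{-c_0}\omega_e^2$. Since $\|\omega\|\lesssim[h]_2\preceq1$,
$$
E\Big\langle\Big(\sum_eX_e\Big)^2\Big\rangle\lesssim n^{-c}+E\langle\mathcal R^2\rangle. \tag{17}
$$

**Step 4: a self-improving bound.** Put $v_*=\max_lE\langle V_l^2\rangle<\infty$, where the maximum runs over all coordinates of $\eta$. By the Cauchy–Schwarz inequality,
$$\mathcal R^2\le\Big(\sum_e\omega_e^p\bar\eta_e^2\Big)\Big(\sum_e\omega_e^{2-p}\bar\eta_e^2\Big).$$
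By Hölder's inequality, the second factor is at most
$$|\omega|_p^{2-p}\,|\bar\eta|_\infty^{4/p-2}\,\|\bar\eta\|^{4-4/p}\ \preceq\ |\omega|_p^{2-p}\,n^{2-2/p-c_0(4/p-2)}.$$
The first factor has expectation $\preceq|\omega|_p^pv_*/n$. By (13), $|\omega|_p^2\preceq n^{2/p-1}$. Since $p<2$, multiplying these bounds gives
$$
E\langle\mathcal R^2\rangle\le n^{-c}v_*. \tag{18}
$$

It remains to account for the prior and the cutoff. Given $A$, $A_G$ and the AR coefficients, every partial derivative of the log prior density in $\eta$ is $\preceq1$ in absolute value. This follows from (9) and the banded form of the prior precisions. By (13) and Hölder's inequality, $|h|_1\preceq n^{1/2-1/p}$. The derivative of the log prior along $h$ is therefore $O(n^{-c})$. On $\mathcal G$, Lemma 3 gives $\langle(\partial_h\log\chi^2)^2\rangle\le n^Ce^{-\sqrt n}$.

The reweighted density is Lipschitz and compactly supported in $\eta$, so we can integrate by parts along $h^j$. By (15), (17) and (18), there is a remainder $R_j$ such that, for every smooth $f$,
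$$
\sigma\langle\partial_{h^j}f\rangle=\langle(V_j-S_j+R_j)f\rangle,\qquad E\big[1_{\mathcal G}\langle R_j^2\rangle\big]\le n^{-c}(1+v_*), \tag{19}
$$
uniformly in $j$.

Taking $f=V_j$ gives $\langle V_j^2\rangle\lesssim\Sigma_{jj}+S_j^2+\langle R_j^2\rangle$. Here $\Sigma_{jj}+ES_j^2\preceq1$. Outside $\mathcal G$, use $V_j^2\le T$. Hence $v_*\le n^{o(1)}+Cn^{-c}v_*$, so $v_*\preceq1$. Substituting into (19), and decreasing $c$,
$$
\max_jE\big[1_{\mathcal G}\langle R_j^2\rangle\big]\le n^{-c}. \tag{20}
$$

**Step 5: normal approximation.** Put $\xi=(\sigma\Sigma)^{-1/2}(V-S)$ and $\tilde R=(\sigma\Sigma)^{-1/2}(R_j)_{j\in\mathcal I}$. Since $\partial_{h^j}V_l=\Sigma_{jl}$, identity (19) becomes
$$
\langle\nabla f(\xi)-\xi f(\xi)\rangle=\langle\tilde Rf(\xi)\rangle. \tag{21}
$$
Constant and linear $f$ give $\langle\xi\rangle=-\langle\tilde R\rangle$ and $I-\langle\xi\xi'\rangle=\langle\tilde R\xi'\rangle$. With (20), these prove the claims about the mean and variance.

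For total variation we use the generator form of Stein's method (Barbour, 1990). Let $\varphi$ be smooth and compactly supported, with $|\varphi|\le1$, and let $\bar\varphi$ be its standard normal mean. With $O_t$ the Ornstein–Uhlenbeck semigroup, put $f=-\int_0^\infty(O_t\varphi-\bar\varphi)\,dt$. Then
$$\operatorname{tr}\nabla^2f(\xi)-\xi'\nabla f(\xi)=\varphi(\xi)-\bar\varphi,\qquad\|\nabla f\|\le\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{1-e^{-2t}}}=\frac\pi2.$$
Apply the $l$-th component of (21) to $\partial_lf$ and sum over $l$. This gives $|\langle\varphi(\xi)\rangle-\bar\varphi|\le(\pi/2)\langle\|\tilde R\|\rangle$. Taking the supremum over $\varphi$ and using (20) completes the proof. ∎

### S.5 Proofs of the corollaries

**Corollary 1.** By (6) and Lemma 3, with probability tending to one the draw has $r_0$ factors and $|\eta|_\infty+|\Delta|_\infty\lesssim n^{-c_0}$. The count defining $\hat g_i$ then lies between the counts of errors with $|\varepsilon_{it}|\le1/\log n\pm Cn^{-c_0}$. Hoeffding's inequality and Assumption C give $\max_i|\hat g_i-g_{i1}(0)|\to_p0$.

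The matrix $\hat\Omega$ is unchanged by an invertible affine reparametrisation of $(\Gamma,\Lambda,F)$, so we may use normalised coordinates. There the Jacobian satisfies $\|(\hat D-D)h\|\lesssim n^{-c_0}[h]_2$. As in Step 1 of S.4, its kernel is complementary to $\mathcal H$ and has zero $\phi$-component, so $\hat\Omega$ can be computed on $\mathcal H$. On that space, the singular values of $D\mu^{-1/2}$ lie in $[c,C]$. Continuity of inversion in operator norm gives $\hat\Omega-\Omega\to_p0$. Theorem 2 gives the coverage. ∎

**Corollary 2.** The distribution and survival functions of a log-concave density are log-concave. Their tangent bounds at zero give, for $u\ge0$,
$$P(\varepsilon>u)\le(1-\tau)e^{-g(0)u/(1-\tau)},\qquad P(\varepsilon<-u)\le\tau e^{-g(0)u/\tau}.$$
Integrating,
$$\sigma_*=\tau E\varepsilon_++(1-\tau)E\varepsilon_-\le\tau(1-\tau)/g(0).$$
Equality forces both tails to equal their bounds, which is the asymmetric Laplace law. Hence $\kappa_*>1$.

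The bounds of S.2 are uniform in $\sigma$. The joint posterior therefore concentrates on $\bigcup_{k\ge r_0}\mathcal B_k$, where $|\sum_e\ell_e(\Delta_e)|\lesssim n\log n$. Given such a $\vartheta$, the density of $\sigma$ is proportional to its prior density times $\exp\{-NT(\log\sigma+\hat\sigma/\sigma)\}$, where
$$\hat\sigma=\frac1{NT}\sum_eq_\tau(y_e-Q_e(\vartheta)).$$
The errors have finite variance, so with probability tending to one $|\hat\sigma-\sigma_*|\lesssim(\log n)/m$ uniformly. Thus the posterior concentrates on $|\sigma-\sigma_*|\le C(\log n)/m$. Theorem 1(b) and (c) hold simultaneously on this interval, which proves the selection claims.

In the regime of (b), cover the interval by a grid of spacing $n^{-1-\beta}$. It has $n^{\beta+o(1)}$ points. For small $\beta>0$, (20) and a union bound give the normal approximation at all grid points simultaneously. Moving $\sigma$ to the nearest grid point changes $L$ on $\mathcal B_{r_0}$ by $O(n^{-\beta}\log n)$. The approximation is therefore uniform over the interval, and we may integrate over $\sigma$. Finally, $\Omega=\kappa_*\sigma_*\Sigma$ for i.i.d. errors, which gives the coverage formula. ∎

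### S.6 Proof of Proposition 1

Write $Z(v)=\sum_{l\le d}\operatorname{diag}(v_{\cdot l})Z_l$. Split $Z=Z^x+Z^f$ into the part linear in the regressors and the part generated by $P_0M_0$.

Let $\mathcal V_s$ be a basis of the span of the columns of $(G,F_0)$ and their first $s$ lags, padded with zeros. By Assumption D,
$$\|Z^f(v)\mathcal V_s^\perp\|\le C\varrho^s\sqrt T\|v\|.$$
A matrix with independent, bounded, centred entries has spectral norm at most $C\sqrt n$ with probability tending to one (Vershynin, 2018, Theorem 4.4.5). Summing over lags gives $\|Z_l^x\|_2\le C\sqrt n$.

Next we bound the variance of $Z^x(v)_{it}$ from below for $t\ge2$. The array $Q^x=P_0X(b^0)$ has covariance matrix at least $cI$. Decompose the slope part of $v_i$ as $\alpha b_i^0+v^\circ$, where $x_{it}'v^\circ$ is uncorrelated with $x_{it}'b_i^0$, and hence with $Q^x$. Then
$$Z^x(v)_{it}=\alpha Q_{it}^x+(\mathcal A_{v_\theta-\alpha\theta^0}Q^x)_{it}+x_{it}'v^\circ.$$
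The first term and the three parts of the second involve disjoint sets of cells. Since $\sum_jw_{ij}^2\ge c$, the variance is at least
$$c(\alpha^2+\|v_{\theta,i}-\alpha\theta_i^0\|^2+\|v^\circ\|^2)\ge c\|v_i\|^2.$$

Each row of $Z_l^x$ is a linear image of the regressors under a map of bounded spectral norm. Apply the Hanson–Wright inequality and a union bound over $i$. The Gram matrix of each unit differs from its expectation by $o_p(T)$, and for fixed $s$ the projection of each row on $\mathcal V_s$ has squared norm $o_p(T)$, both uniformly. Thus, with probability tending to one,
$$\|Z^x(v)\mathcal V_s^\perp\|^2\ge cT\|v\|^2\quad\text{for all }v,$$
where $c$ does not depend on $s$. Choose $s$ so that the contribution of $Z^f$ is a small fraction of this bound.

For bounded $v$, we have $\|Z^x(v)\|_2^2\le Cn$. By the Eckart–Young theorem, adding a matrix of bounded rank reduces $\|Z^x(v)\mathcal V_s^\perp\|^2$ by at most $Cn$. This proves (E2).

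Finally, the projection of $Z^x(v)$ on the columns of $\Lambda_0$ has norm at most
$$CN^{-1/2}\sum_l\|\Lambda_0'\operatorname{diag}(v_{\cdot l})\|\,\|Z_l^x\|_2\lesssim\sqrt{n/N}\,\|v\|=o(\sqrt T)\|v\|.$$
This proves (E1). ∎
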